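# A short proof of efficiency for distribution estimation from mixed samples with known mixing probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider mixed samples in which the sub-population of each observation is unknown, but its probabilities of belonging to the sub-populations are observed. Ma and Wang (2012) found the efficient influence function for the sub-population distribution functions and gave a split-sample estimator that attains the efficiency bound. We prove both results from one integral identity, without deriving the class of all influence functions, the tangent space or its orthogonal complement. The identity, together with an elementary matrix bound, controls the loss of efficiency by the $L_1$ error of the density estimate. Neither uniform consistency nor differentiability in the nuisance function is needed. The setting is the original one: the mixing vector takes finitely many values, which span the space, and the mixture densities are positive almost everywhere on a compact interval. The estimator uses the distribution of the mixing vector, and non-positive values of its kernel density estimate are reset to $1/n$.

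**AMS 2000 subject classifications:** Primary 62G05, 62G20.

**Keywords and phrases:** Finite mixed samples, influence function, sample splitting, semiparametric efficiency.

## Contents

1. Introduction
2. Estimating functions
3. The efficient estimator and its limit distribution
4. Discussion

Appendix

References

## 1. Introduction

Genetic studies often record a trait on subjects whose genotypes are known only through probabilities. In quantitative trait locus mapping these probabilities come from flanking markers (Lander and Botstein, 1989), and in kin-cohort studies they come from the genotype of a relative (Wacholder et al., 1998). The target in both cases is the distribution of the trait within each genotype.

Maiboroda (1996) studied efficient estimation from such data under the name of mixtures with varying concentrations. Ma and Wang (2012) obtained the semiparametric efficiency bound in closed form and constructed an estimator that reaches it. Later work treats censored outcomes (Wang et al., 2012), monotone estimation (Qin et al., 2014) and density estimation (Yu et al., 2014).

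The model is as follows. A random probability vector $Q\in R^p$ takes the values $u_1,\dots,u_m$ with positive probabilities $\pi_k=p_Q(u_k)$. The vector $f=(f_1,\dots,f_p)^T$ consists of unspecified probability densities on $[T_1,T_2]$. Given $Q=q$, the outcome $S$ has density
$$g_0(q,s)=q^Tf(s).\tag{1}$$
From independent copies $(q_i,s_i)$, $i=1,\dots,n$, of $(Q,S)$ we estimate $F(t)=\int_{T_1}^tf(s)\,ds$ at a fixed $t\in[T_1,T_2]$. We assume throughout that

- **(C1)** the vectors $u_1,\dots,u_m$ span $R^p$;
- **(C2)** each $u_k^Tf$ is positive almost everywhere on $[T_1,T_2]$.

These conditions say exactly that the matrix $A(s)$ in the formula of Ma and Wang exists and is invertible almost everywhere. The densities may be discontinuous or unbounded, and a component $f_j$ may vanish on part of the interval.

The main result of Ma and Wang (2012) has two parts, their Theorems 1 and 2, and we prove both under the same numbers. For the first part, they characterize all influence functions, derive the tangent space and its orthogonal complement, and verify a projection. For the second, they combine this geometry with two further assertions: that the kernel estimator is uniformly consistent, and that the estimating function is pathwise differentiable in the density. We replace these steps by three substitutions in the identity (4) below. The true density gives unbiasedness, a perturbed density gives the influence function property, and the numerator of the estimating function gives an exact formula for the error caused by a wrong density. We also prove that the variance estimator is consistent, which is stated but not proved in the original.

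Several ingredients are borrowed. The estimating functions, their unbiasedness and their orthogonality under the true density are due to Ma and Wang (2012). Exact identities in models that are linear in the parameter were exploited by van der Laan (1995). Our proof of Theorem 1 applies the standard principle that an influence function lying in the tangent space is efficient; see van der Vaart (1998, Chapter 25), and Severini and Tripathi (2001) and Mao (2018) for streamlined general treatments. The splitting argument goes back to Bickel (1982). The matrix inequality (A.1) is a form of the bound on weighted least squares solutions due to Dikin, Stewart and Todd; see Stewart (1989), Forsgren and Sporre (2001), and Ben-Tal and Teboulle (1990) for the approach through determinants. The $L_1$ consistency of kernel estimators is classical (Devroye, 1983). We include proofs of the last two facts.

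The step that we believe is new for this problem is to use orthogonality under the working density as well as under the true one. Combined with a uniform bound on the estimating functions, it gives the inequality (5).

Section 2 presents the identity and the efficient influence function. Section 3 treats the estimator, and Section 4 discusses the scope of the argument. The proofs are in the Appendix.

## 2. Estimating functions

### 2.1. An identity for arbitrary working densities

Let $\nu$ be the product of $p_Q$ and Lebesgue measure on $[T_1,T_2]$, and let $\|\cdot\|_1$ be the norm of $L_1(\nu)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $1_p$ for the vector of ones. Integrals in $s$ without limits are over $[T_1,T_2]$.

A *working density* is any positive, finite, $\nu$-integrable function $g(q,s)$. It need not integrate to one or have the form (1). After changing $f$ on a null set, $g_0$ is a working density. Define
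$$A_g(s)=\sum_{k=1}^m\frac{\pi_ku_ku_k^T}{g(u_k,s)},\qquad K_g=\int_{T_1}^tA_g^{-1}(s)\,ds\left\{\int A_g^{-1}(s)\,ds\right\}^{-1}.$$
The matrix $K_g$ exists because, by (C1), $0<A_g^{-1}(s)\le\max_kg(u_k,s)\{E(QQ^T)\}^{-1}$ in the order of symmetric matrices. Put
$$H_g(s)=\{I(s\le t)I_p-K_g\}A_g^{-1}(s),\qquad \phi_g(q,s)=\frac{H_g(s)q}{g(q,s)},\qquad\psi_g=\phi_g+K_g1_p.\tag{2}$$
For $g=g_0$ we write $A$, $K$, $H$ and $\phi_{eff}$ in place of $A_g$, $K_g$, $H_g$ and $\phi_g$.

**Lemma 1.** *Under (C1), there is a constant $C$, depending only on the $u_k$ and $\pi_k$, such that $|\phi_g(q,s)|\le C$ for all working densities $g$ and all $q$, $s$ and $t$.*

The proof is in Appendix A.1. If one considers only working densities lying between two fixed positive constants, a uniform bound is obvious from (2). The lemma serves only to remove that restriction.

The definition of $K_g$ says that
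$$\int H_g(s)\,ds=0.\tag{3}$$
The definition of $A_g$ says that $\sum_k\pi_k\phi_g(u_k,s)u_k^T=H_g(s)A_g(s)=I(s\le t)I_p-K_g$. Multiply by any integrable vector or matrix function $\eta(s)$ with $p$ rows, and integrate. This gives the identity
$$\int\phi_g\,q^T\eta\,d\nu=\int_{T_1}^t\eta(s)\,ds-K_g\int\eta(s)\,ds.\tag{4}$$

**Lemma 2.** *Under (C1) and (C2), $E(\phi_{eff}\mid Q)=0$ and $K1_p=F(t)$. Moreover, every working density $g$ satisfies $E\psi_g=F(t)$ and*
$$E|\phi_g-\phi_{eff}|^2\le2C^2\|g-g_0\|_1.\tag{5}$$

The proof, in Appendix A.2, takes $\eta=f$, $\eta=H^T$ and $\eta=H_g^T$ in (4).

### 2.2. The efficient influence function

We use the definitions of van der Vaart (1998, Section 25.3). A *path* is a family of distributions in the model, indexed by small $\epsilon\ge0$, whose $\nu$-densities $r_\epsilon$ satisfy $r_0=g_0$ and
$$\epsilon^{-1}(r_\epsilon^{1/2}-r_0^{1/2})\to\tfrac12\ell\,r_0^{1/2}\quad\text{in }L_2(\nu).$$
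The function $\ell$ is its *score*. For example, a family in the model with $r_\epsilon=(1+\epsilon\ell)g_0$ and $\ell$ bounded is a path with score $\ell$. Multiplying the display by $r_\epsilon^{1/2}+r_0^{1/2}$ shows that $(r_\epsilon-r_0)/\epsilon\to\ell r_0$ in $L_1(\nu)$. Hence
$$\epsilon^{-1}(E_\epsilon b-Eb)\to E(b\ell)\quad\text{for every bounded function }b.\tag{6}$$

The *tangent space* is the closed linear span of the scores. An *influence function* is a square integrable, mean zero $\phi$ such that $E(\phi\ell)$ is the derivative of $F_\epsilon(t)$ at zero along every path. It is *efficient* if its coordinates lie in the tangent space. Any other influence function differs from the efficient one by a term orthogonal to that space. The efficient one therefore has the smallest variance matrix, which is the semiparametric efficiency bound.

**Theorem 1.** *Under (C1) and (C2), whether the probabilities $\pi_k$ are known or unknown, the efficient influence function for $F(t)$ is*
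$$\phi_{eff}=\frac{\{I(s\le t)I_p-K\}A^{-1}(s)q}{q^Tf(s)}.$$

The proof is in Appendix A.3. In brief, (4) makes $\phi_{eff}$ an influence function, and its coordinates are the scores for moving $f$ along the rows of $H$.

## 3. The efficient estimator and its limit distribution

### 3.1. Construction of the estimator

In our notation, the procedure of Ma and Wang (2012) has three steps.

1. Split the data into a first set, $i\le n_1$, and a second set of size $n_2=n-n_1$, where $n_2\to\infty$ and $n_2/n\to0$.

2. Take an integrable kernel $\kappa$ with integral one, and a bandwidth with $h\to0$ and $n_2h\to\infty$. Let $N_k$ be the number of observations in the second set with $q_i=u_k$, and compute
$$\widetilde g(u_k,s)=\frac1{N_kh}\sum_{i>n_1}I(q_i=u_k)\,\kappa\Big(\frac{s_i-s}h\Big),$$
with $\widetilde g(u_k,\cdot)=0$ if $N_k=0$. Set $\widehat g=\widetilde g$ where $\widetilde g>0$, and $\widehat g=1/n$ elsewhere.

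3. Form
$$\widehat F(t)=\frac1{n_1}\sum_{i=1}^{n_1}\psi_{\widehat g}(q_i,s_i),\qquad
\widehat V=\frac1n\sum_{i=1}^n\{\psi_{\widehat g}(q_i,s_i)-\widehat F(t)\}\{\psi_{\widehat g}(q_i,s_i)-\widehat F(t)\}^T.\tag{7}$$

The original choices, $n_2=n^{5/6}$, $n_2h\to\infty$ and $n_2h^5=O(1)$, are a special case. As in the original, $A_{\widehat g}$ is computed with the true $p_Q$.

**Remark 1.** The original algorithm does not say how to handle non-positive values of $\widetilde g$. A convention is needed, because zeros leave $A_{\widetilde g}$ undefined and negative values can make it singular. For a nonnegative kernel, step 2 only supplies values where the original formula divides by zero. For a signed kernel it also replaces negative estimates.

### 3.2. Asymptotics and variance estimation

**Theorem 2.** *Under (C1) and (C2), the estimator constructed in steps 1–3 satisfies*
$$n_1^{1/2}\{\widehat F(t)-F(t)\}=n_1^{-1/2}\sum_{i=1}^{n_1}\phi_{eff}(q_i,s_i)+R_n,\qquad E|R_n|^2\le2C^2E\|\widehat g-g_0\|_1\to0.\tag{8}$$
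*It therefore attains the efficiency bound: $\sqrt n\{\widehat F(t)-F(t)\}\to N(0,V)$ in distribution, where $V=\mathrm{var}(\phi_{eff})$. Furthermore, $\widehat V\to V$ in probability.*

No rate is required of $\widehat g$ because the estimator is exactly unbiased given the second set. Only a variance remains, and (5) bounds it. The proof is in Appendix A.4.

## 4. Discussion

The kernel enters the proof only through $E\|\widehat g-g_0\|_1\to0$. Theorem 2 thus holds for any working density that is computed from the second set and has this property. The inequality (5) also quantifies the robustness noted by Ma and Wang (2012). By (A.2) below, $\mathrm{var}(\psi_g)=V+\mathrm{var}(\phi_g-\phi_{eff})$, so a mis-specified $g$ raises the trace of the variance by at most $2C^2\|g-g_0\|_1$.

Lemma 1 relies on the finite support of $Q$, and the proof of Theorem 2 relies on splitting the sample. Both are part of the original theorems. We make no claim about continuous mixing vectors or about the estimator without splitting.

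## Appendix

### A.1. Proof of Lemma 1

Fix $v_1,\dots,v_r\in R^p$. We show that there is a constant $L$, depending only on these vectors, such that
$$\|XM^{-1}\|\le L\quad\text{if}\quad X=\sum_ka_kv_kv_k^T,\quad M=\sum_kd_kv_kv_k^T,\quad0\le a_k\le d_k,\tag{A.1}$$
and $M$ is invertible.

For each set $J$ of $p-1$ indices, define the vector $w_J$ by $w_J^Tx=\det(x,v_j:j\in J)$. By the Cauchy–Binet formula,
$$(\det M)\,x^TM^{-1}x=\det(M+xx^T)-\det M=\sum_J\Big(\prod_{j\in J}d_j\Big)(w_J^Tx)^2.$$
Thus $M^{-1}=\sum_Jc_Jw_Jw_J^T$ with $c_J\ge0$, where the $w_J$ do not depend on the weights and we omit those that are zero. Let $\lambda$ be the maximum of $|v_k||w_J|/|v_k^Tw_J|$ over the finitely many pairs with $v_k^Tw_J\ne0$. Then
$$\|XM^{-1}\|\le\sum_{k,J}d_kc_J|v_k^Tw_J|\,|v_k||w_J|\le\lambda\sum_{k,J}d_kc_J(v_k^Tw_J)^2=\lambda\,\mathrm{tr}(MM^{-1})=\lambda p,$$
which proves (A.1).

We apply (A.1) twice. First take the vectors $u_k$, with $M=A_g(s)$ and $X$ its $k$th summand. This gives $\pi_k|u_k|\,|A_g^{-1}(s)u_k|/g(u_k,s)\le L_1$.

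The argument above also gives $A_g^{-1}(s)=\sum_Jc_J(s)w_Jw_J^T$, where each $c_J$ is integrable because $c_J|w_J|^2\le\mathrm{tr}\,A_g^{-1}$. Now take the vectors $w_J$, with $M=\int A_g^{-1}ds$ and $X=\int_{T_1}^tA_g^{-1}ds$. This gives $\|K_g\|\le L_2$. Hence $|\phi_g|\le(1+L_2)L_1/\min_k(\pi_k|u_k|)$. □

### A.2. Proof of Lemma 2

Taking $\eta=f$ in (4) gives $E\phi_g=F(t)-K_g1_p$, that is, $E\psi_g=F(t)$. By (3), $E(\phi_{eff}\mid Q)=\int H(s)Q\,ds=0$, and so $K1_p=F(t)$.

Let $\Delta=\phi_g-\phi_{eff}$. When $\int\eta\,ds=0$, the right side of (4) does not depend on the working density, so $\int\Delta\,q^T\eta\,d\nu=0$. By (3) we may take $\eta=H^T$ and $\eta=H_g^T$. Since $q^TH_g^T=g\,\phi_g^T$, we obtain
$$\int\Delta\,\phi_{eff}^T\,g_0\,d\nu=0,\qquad\int\Delta\,\phi_g^T\,g\,d\nu=0.\tag{A.2}$$
Using the traces of these two equations in turn,
$$E|\Delta|^2=\int\Delta^T\phi_g\,g_0\,d\nu=\int\Delta^T\phi_g\,(g_0-g)\,d\nu\le2C^2\|g-g_0\|_1.\qquad\square$$

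### A.3. Proof of Theorem 1

Consider a path with parameters $(\pi_{k,\epsilon},f_\epsilon)$ and score $\ell$. Taking $\eta=f_\epsilon$ in (4) and using $K1_p=F(t)$, we have
$$F_\epsilon(t)-F(t)=\int\phi_{eff}\,q^Tf_\epsilon\,d\nu=\sum_k\frac{\pi_k}{\pi_{k,\epsilon}}E_\epsilon\{\phi_{eff}I(Q=u_k)\}.$$
Each expectation vanishes at $\epsilon=0$ by Lemma 2, and $\pi_{k,\epsilon}\to\pi_k$. Divide by $\epsilon$ and apply (6), which Lemma 1 permits. The limit is $E(\phi_{eff}\ell)$, so $\phi_{eff}$ is an influence function.

Each coordinate of $\phi_{eff}$ has the form $\varphi=q^T\eta/q^Tf$, where $\eta^T$ is a row of $H$ and $\int\eta\,ds=0$. Since $q^T(f+\epsilon\eta)=(1+\epsilon\varphi)g_0$, it is the score of $f+\epsilon\eta$. This completes the proof if, as in Ma and Wang (2012), every direction with integral zero is admitted.

Under the definitions of Section 2.2 the perturbed densities must also be nonnegative, and a truncation ensures this. Let $\rho(s)$ be the smallest nonzero $f_j(s)$, and let $D_N=\{s:|\eta(s)|\le N\rho(s)\}$. Let $b$ be the coordinatewise positive part, or negative part, of $\eta I(s\in D_N)$. For small $\epsilon\ge0$, the functions $f_j+\epsilon(b_j-f_j\int b_j\,ds)$ are probability densities. They define a path with score
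$$\sum_jq_j\Big(b_j-f_j\int b_j\,ds\Big)\Big/q^Tf.$$
This score is bounded because, by (C2), $q^Tf/\rho$ is at least the smallest nonzero coordinate of the $u_k$. The difference of the scores for the two choices of $b$ is
$$\varphi\,I(s\in D_N)-\sum_j\frac{q_jf_j}{q^Tf}\int_{D_N}\eta_j\,ds.$$
As $N\to\infty$ it tends to $\varphi$ in mean square, by dominated convergence. Hence $\varphi$ lies in the tangent space. □

If every $f_j$ is positive almost everywhere, then $b_j\le Nf_j$ and these paths extend to negative $\epsilon$. The proof then covers two-sided submodels as well.

### A.4. Proof of Theorem 2

Condition on the second set, so that $\widehat g$ is fixed, and let $\Delta=\phi_{\widehat g}-\phi_{eff}$. By Lemma 2, $\psi_{\widehat g}-F(t)=\phi_{eff}+\Delta-E\Delta$. Thus $R_n=n_1^{-1/2}\sum_{i\le n_1}\{\Delta(q_i,s_i)-E\Delta\}$ has conditional second moment at most $E|\Delta|^2\le2C^2\|\widehat g-g_0\|_1$. Averaging over the second set gives the inequality in (8). Its right side tends to zero by Appendix A.5. The central limit theorem and $n_1/n\to1$ give the normal limit.

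The constant $K_{\widehat g}1_p$ cancels in $\widehat V$, so each summand has norm at most $4C^2$. Up to $O(n_2/n)$, therefore, $\widehat V$ is the empirical covariance of $\phi_{\widehat g}$ over the first set. This differs from the empirical covariance of $\phi_{eff}$ by at most $4Cn_1^{-1}\sum_{i\le n_1}|\Delta(q_i,s_i)|$, whose expectation tends to zero by (5). The law of large numbers gives $\widehat V\to V$ in probability. □

### A.5. $L_1$ consistency of the kernel estimator

For completeness we give the standard argument that $E\|\widehat g-g_0\|_1\to0$. Since $|\widehat g-g_0|\le|\widetilde g-g_0|+1/n$, it suffices to treat $e_k=\int|\widetilde g(u_k,s)-g_k(s)|\,ds$, where $g_k=u_k^Tf$ is extended by zero to $R$. Let $\kappa_a=\kappa I(|\kappa|\le a)$, which is square integrable. For $N_k\ge1$,
$$E(e_k\mid N_k)\le\int_R|\kappa(x)|\int_R|g_k(s+hx)-g_k(s)|\,ds\,dx+2\int_R|\kappa-\kappa_a|+\left\{\frac{T_2-T_1}{N_kh}\int_R\kappa_a^2\right\}^{1/2}.$$
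The first term bounds the bias, and it tends to zero by continuity of translation in $L_1$. The second is the cost of replacing $\kappa$ by $\kappa_a$ in the centered estimator. The third bounds the centered estimator with kernel $\kappa_a$, by the Cauchy–Schwarz inequality. Now $N_kh\to\infty$ in probability and $e_k\le1+\int_R|\kappa|$. Hence $\limsup_nEe_k\le2\int_R|\kappa-\kappa_a|$, which tends to zero as $a\to\infty$. □
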